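# One Reduction for Both Power Indices in Connectivity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a vertex Connectivity Game (CG), agents own vertices of a graph, and a coalition wins when it links a given set of primary vertices. Bachrach, Porat and Rosenschein showed that computing an agent's Banzhaf index or Shapley value in a CG on a general graph is #P-complete, even when there are no backbone vertices. Their proof starts from the hardness of counting set covers, and reaches the Shapley value through an interpolation theorem.

We prove both statements with one short reduction from #SAT. The coalitions in which a designated agent is critical correspond bijectively to the satisfying assignments, and they all have the same size. Each index is therefore an explicit multiple of the number of satisfying assignments. The only outside result we use is the Cook–Levin theorem in its counting form. The same graph also reproves that testing membership in the $\epsilon$-core of a general CG is coNP-complete.

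## 1. Introduction

When the servers of a network belong to different agents, keeping its important sites connected is a joint effort, and any reward for it has to be divided. Bachrach, Porat and Rosenschein (2013) modeled this situation as the vertex Connectivity Game. They proposed measuring each agent's contribution by the Banzhaf index (Banzhaf, 1965) or the Shapley value (Shapley, 1953). Their main theorem says that both are #P-complete to compute on general graphs, even if the network has no backbone vertices, that is, no non-primary servers that every coalition may use for free.

### 1.1 The Obstacle and How to Avoid It

Why should the two indices need different proofs? Both are sums over the coalitions in which an agent is critical. The Banzhaf index weights these coalitions equally, whereas the Shapley value weights them according to their size. In the original reduction the critical coalitions are set covers, which come in many sizes, so the Shapley value is a mixture of many counts.

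To separate these counts, Bachrach et al. invoke a result of Aziz, Lachish, Paterson and Savani (2009). Its proof evaluates the Shapley value in a sequence of padded games, uses a determinant formula to show that a matrix of factorials is invertible, and solves the resulting linear system. The starting point, that counting set covers of unrestricted size is #P-hard, is itself a substantial theorem. Its standard proofs pass through the permanent and a further interpolation (Valiant, 1979; Vadhan, 2001).

We remove both ingredients. To be critical, an agent needs the coalition to win with it and to lose without it. In the original graph the second requirement holds automatically. In ours, the first requirement forces a coalition to choose *at least* one literal of each variable, and the second forces it to choose *at most* one. This lets us encode an arbitrary CNF formula, and it also fixes the size of the coalition. A single value of either index then gives the number of satisfying assignments.

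The idea of making all critical coalitions equally large comes from the work of Deng and Papadimitriou (1994) on weighted voting. Our graph is close to one used by Martin, Paulusma, Smith and van Leeuwen (2022) for a problem on disjoint connected subgraphs.

Section 2 fixes the definitions. Section 3.1 proves the main theorem, and Section 3.2 applies the same construction to the $\epsilon$-core. Section 4 compares the proof with earlier work, and Section 5 concludes.

## 2. Preliminaries

A *simple game* consists of a set $I$ of $n$ agents and a function $v:2^I\to\{0,1\}$. Coalitions of value 1 *win*, and the others *lose*. All our games are monotone: supersets of winning coalitions win. An agent $a$ is *critical* in a coalition $C\ni a$ if $C$ wins and $C\setminus\{a\}$ loses. We write $\mathcal K_a$ for the family of these coalitions.

**Definition 1.** *The Banzhaf index of $a$ is $\beta_a=|\mathcal K_a|/2^{n-1}$.*

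**Definition 2.** *The Shapley value $\phi_a$ is the fraction of the $n!$ orderings of $I$ in which the initial segment ending at $a$ belongs to $\mathcal K_a$.*

A given coalition $C\ni a$ is that initial segment in exactly $(|C|-1)!\,(n-|C|)!$ orderings. Hence

$$\phi_a=\frac1{n!}\sum_{C\in\mathcal K_a}(|C|-1)!\,(n-|C|)!. \tag{1}$$

The class #P consists of the functions that count the accepting paths of a nondeterministic polynomial-time machine. A problem is #P-hard if an oracle for it allows every such function to be computed in polynomial time. Since the indices are fractions, we follow the convention of Bachrach et al. (2013): their membership in #P refers to the integers $2^{n-1}\beta_a$ and $n!\,\phi_a$.

### 2.1 Connectivity Games

**Definition 3.** *A vertex Connectivity Game (CG) is given by an undirected graph whose vertices are partitioned into primary vertices $V_p$, backbone vertices $V_b$ and standard vertices $V_s$. The agents are the standard vertices. A coalition $C\subseteq V_s$ wins if all of $V_p$ lies in one connected component of the subgraph induced by $C\cup V_b\cup V_p$.*

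One graph search decides whether a coalition wins, so two decide whether an agent is critical in it.

## 3. The Complexity of Solving Connectivity Games

We treat the power indices first, and then reuse the construction for stable payoff divisions.

### 3.1 Fair Divisions: The Two Power Indices

We begin by stating the problems involved.

**Definition 4.** *CG-BANZHAF / CG-SHAPLEY: Given a CG and an agent $a$, compute $\beta_a$ or $\phi_a$, respectively.*

**Definition 5.** *#SAT: Given a CNF formula $F$ over variables $x_1,\dots,x_k$, compute the number $\#F$ of its satisfying assignments.*

The counting form of the Cook–Levin theorem says that for every $f\in\#\mathrm P$ there is a polynomial-time map $w\mapsto F_w$ to CNF formulas with $f(w)=\#F_w$ (Valiant, 1979; Arora & Barak, 2009, Chapter 17). In particular, #SAT is #P-hard and SAT is NP-hard. We may assume that $k\ge1$ and that no clause is empty. Any other formula has an evident count of 0 or 1, and can be replaced by $x_1\wedge\neg x_1$ or by $x_1$.

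Membership in #P follows by the usual argument.

**Lemma 1.** *CG-BANZHAF and CG-SHAPLEY belong to #P.*

*Proof.* For the Banzhaf index, guess a coalition as an $n$-bit string and accept if it belongs to $\mathcal K_a$. For the Shapley value, guess $n$ integers of $\lceil\log_2(n+1)\rceil$ bits each. Accept if they list the agents $1,\dots,n$ in some order and the initial segment ending at $a$ belongs to $\mathcal K_a$. Both machines run in polynomial time, and they have $2^{n-1}\beta_a$ and $n!\,\phi_a$ accepting paths, respectively. □

We turn to hardness. Let $L$ be the set of all $2k$ literals. It is partitioned into the *pairs* $P_i=\{x_i,\neg x_i\}$. We regard each clause as a subset of $L$, and identify an assignment with its set of true literals. A satisfying assignment is thus a subset of $L$ that contains exactly one element of each pair and meets every clause.

Let $L'=\{\ell':\ell\in L\}$ be a disjoint copy of $L$, and write $B'$ for the copy of a set $B\subseteq L$. The game $G_F$ has no backbone vertices, and is built as follows.

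- **Standard vertices.** These are $L\cup L'\cup\{a\}$, so $n=4k+1$. Each of $L$ and $L'$ is a clique, each $\ell$ is adjacent to its copy $\ell'$, and $a$ is adjacent to all of $L\cup L'$.
- **Primary vertices.** There is one for each clause, one for each $P_i$ and one for each $P_i'$. Its neighbors are exactly the members of that set.

There are no other edges, and the construction takes polynomial time. Figure 1 gives an example.

```
          L         L'

         x1 ------- x1'
       /                \
  [P1]                    [P1']
       \                /
        ¬x1 ------ ¬x1'
       /
   [D]
       \
         x2 ------- x2'
       /                \
  [P2]                    [P2']
       \                /
        ¬x2 ------ ¬x2'
```

Figure 1: The game for the single clause $D=\neg x_1\vee x_2$, with primary vertices in brackets. The clique edges inside $L$ and $L'$ are not drawn, nor is the vertex $a$, which is adjacent to all eight literal vertices. Here $\#F=3$, $\beta_a=3/2^8$ and $\phi_a=3\cdot4!\,4!/9!$.

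**Lemma 2.** *Let $C$ be a coalition in $G_F$, and write $C\cap L=A$ and $C\cap L'=B'$. Then $C$ wins if and only if both of the following hold:*

*(i) $A$ meets every clause, and each of $A$ and $B$ meets every pair;*

*(ii) $a\in C$ or $A\cap B\neq\emptyset$.*

*Proof.* Condition (i) says that every primary vertex has a neighbor in $C$. If it fails, some primary vertex is isolated in the subgraph induced by $C\cup V_p$. There are at least two primary vertices, so $C$ loses.

Suppose that (i) holds. The clique $A$, together with the primary vertices of the clauses and of the sets $P_i$, forms a connected set. So does the clique $B'$, together with the primary vertices of the sets $P'_i$. Both connected sets contain primary vertices, so $C$ wins exactly when they are joined. The edges between them are the edges $\ell\ell'$ with $\ell\in A\cap B$. The only other vertex that $C$ can contain is $a$, which has a neighbor in each of them. They are therefore joined exactly when (ii) holds. □

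**Theorem 1.** *CG-BANZHAF and CG-SHAPLEY are #P-complete on general graphs, and remain so when $V_b=\emptyset$.*

*Proof.* Membership is Lemma 1. For hardness, consider $G_F$. By Lemma 2, the agent $a$ is critical in $A\cup B'\cup\{a\}$ if and only if (i) holds and $A\cap B=\emptyset$. Two subsets of $L$ are disjoint and both meet every pair exactly when they split every pair between them, one element each. So $a$ is critical if and only if $A$ is a satisfying assignment and $B=L\setminus A$.

Thus $\mathcal K_a$ consists of exactly $\#F$ coalitions, each of size $2k+1$. Definition 1 and Equation (1) give

$$\beta_a=\frac{\#F}{2^{4k}},\qquad\qquad \phi_a=\frac{(2k)!\,(2k)!}{(4k+1)!}\cdot\#F .$$

Both coefficients are nonzero and computable in time polynomial in $k$. One query for either index therefore solves #SAT. □

The reduction also shows that it is hard to tell whether an agent has any power at all.

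**Corollary 1.** *On general graphs, deciding whether $\beta_a>0$, or equivalently whether $\phi_a>0$, is NP-complete, even when $V_b=\emptyset$.*

*Proof.* Each inequality says that $\mathcal K_a$ is nonempty, and a member of $\mathcal K_a$ certifies this. In $G_F$ it holds exactly when $F$ is satisfiable. □

### 3.2 Stable Divisions: The $\epsilon$-Core

The other hardness theorem of Bachrach et al. (2013) concerns stability. They prove it by a separate reduction from VERTEX-COVER, using one backbone vertex. It too can be read off from Lemma 2.

An *imputation* is a vector $p\in\mathbb R^I$ whose entries sum to $v(I)$. We write $p(C)=\sum_{i\in C}p_i$.

**Definition 6.** *$\epsilon$-CORE-MEMBERSHIP (ECM): Given a CG, a rational imputation $p$ and a rational $\epsilon$, decide whether $p(C)\ge v(C)-\epsilon$ for every coalition $C$.*

**Theorem 2.** *ECM is coNP-complete on general graphs. This holds even for the equal imputation, both with no backbone vertices and with exactly one.*

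*Proof.* A violating coalition can be checked in polynomial time, so ECM is in coNP.

For hardness, take $G_F$. Its grand coalition wins by Lemma 2, so $p=(1/n,\dots,1/n)$ is an imputation. Set $\epsilon=2k/n$. Since $1-\epsilon=(2k+1)/n$, the violating coalitions are exactly the winning coalitions of size at most $2k$.

By (i), a winning coalition meets each of the $2k$ disjoint sets $P_i$ and $P_i'$. If its size is at most $2k$, it meets each exactly once, so its intersection with $L$ is a satisfying assignment. Conversely, if $A$ is a satisfying assignment, then $A\cup A'$ has size $2k$ and wins by Lemma 2. Hence the ECM answer is "yes" if and only if $F$ is unsatisfiable.

Finally, adding an isolated backbone vertex does not change the game. □

## 4. Related Work

Theorem 1, and Theorem 2 with one backbone vertex, are due to Bachrach et al. (2013). The Shapley part of Theorem 1 also appears in Aziz et al. (2009, Proposition 4.4). Our contribution is the proof. Section 4.1 compares it with other hardness proofs for power indices, and Section 4.2 discusses the graph.

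### 4.1 Hardness Proofs for Power Indices

The only earlier proof of Theorem 1 that we know of has three stages:

1. Counting set covers is #P-hard, because counting vertex covers is (Valiant, 1979; Vadhan, 2001).
2. Set covers are encoded as the critical coalitions of a CG (Bachrach et al., 2013).
3. Shapley values of linearly many padded games determine the number of relevant coalitions of each size (Aziz et al., 2009). This uses the nonsingularity of the matrix $((i+j)!)_{i,j}$ (Bacher, 2002), together with Gaussian elimination and a bound on the sizes of the numbers it produces.

Our proof has a counterpart of the second stage only. From that stage we keep the device of attaching primary vertices to a clique in order to express covering constraints. The original graph has one clique where ours has two, so it is the smaller construction if one wants only the Banzhaf index and takes the first stage for granted. The second clique is what makes the first and third stages unnecessary.

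Interpolation remains the usual way to prove that Shapley values are hard to compute; see Standke, Tziavelis, Gatterbauer and Kimelfeld (2026) for a recent example. The alternative that we follow goes back to Deng and Papadimitriou (1994, Theorem 9), who use subset-sum instances whose solutions all have the same cardinality. Faliszewski and Hemaspaandra (2008) develop it further, starting from exact covers. In weighted voting the common size is enforced by the arithmetic of the weights. A CG has no weights, and we enforce it through the requirement that two parts of the graph stay apart.

### 4.2 Disjoint Connected Subgraphs

Once $a$ is removed, a critical coalition of $G_F$ gives two connected subgraphs that contain prescribed terminals and have no edge between them. Deciding whether such subgraphs exist is the 2-INDUCED DISJOINT CONNECTED SUBGRAPHS problem. Martin et al. (2022, Lemma 16) prove it NP-complete on a restricted graph class, by a reduction from NOT-ALL-EQUAL-3-SAT that is also built on two cliques. Our graph without $a$ should be regarded as a variant of that construction. Van 't Hof, Paulusma and Woeginger (2009) gave earlier hardness results for the version in which the subgraphs need only be vertex-disjoint.

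For the present application, two features matter. The vertex $a$ turns such pairs of subgraphs into critical coalitions. The primary vertices for $P_i$ and $P_i'$ ensure that each satisfying assignment gives exactly one such coalition, of a fixed size.

## 5. Conclusions

We have shown that one graph, made of two matched cliques, a common neighbor and a set of primary vertices, proves the #P-hardness of both power indices in general CGs without backbone vertices. The reduction starts from #SAT and makes a single query. The same description of the winning coalitions shows that it is hard to test whether an agent has positive power, and to test membership in the $\epsilon$-core.

Our graphs are dense, and their number of primary vertices grows with the formula. It would be interesting to find an equally direct argument for planar networks, or for games with only two primary vertices.
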